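\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\newcommand{\C}{\mathbf{C}}
\newcommand{\Hcs}{\mathbf{H}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\wspan}[1]{[#1]_{w}}

\title{A Universal Constraint System for Distributed Information:\\
Countable Residuated Lattices as Linear Agents on Hilbert Space}
\author{Claude}
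\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a spatial constraint system, agents are join-preserving self-maps of a complete lattice, and the distributed information of a group is the infimum of its members. Guzm\'an et al.\ gave a formula for this infimum over completely distributive lattices. We show that one classical non-distributive system is universal for their theory: the lattice $\Hcs$ of closed subspaces of the real or complex Hilbert space $\ell^2$. Every countable residuated lattice embeds into the algebra of agents over $\Hcs$. The embedding preserves meet, join, product, both residuals, and countably many prescribed non-empty infinite meets and joins. It sends the unit to a closure operator, which in general cannot be the identity. The agents used are weak$^*$-closed spaces of block-diagonal operators, and their distributed information is their intersection. Hence a constant-free law of countable groups holds for these agents exactly when it holds over every constraint system. We also prove that every countable lattice embeds into $\Hcs$ itself, and that this fails at cardinality $\aleph_1$. Finally, we apply this to mathematical morphology, representing every countable lattice by commuting dilations on one complete Boolean algebra.
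\end{abstract}

\section{Introduction}

A group of agents can be treated as one more agent. It may stand for what its members would have if they pooled their information, for what every one of them has, or for what one of them attributes to another. These constructions can be iterated, so the agents of a system form an algebra. To reason about groups is to calculate in this algebra, and the first thing to know is which laws may be used.

The answer depends on what counts as a piece of information. When it is a set of possible worlds, agents are binary relations and obey the special laws of the calculus of relations. In constraint programming a piece of information is often a system of equations, and such systems rarely form a distributive lattice. We shall see that for continuous linear equations on Hilbert space, the constructions on groups obey only the laws that they obey everywhere.

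\emph{Context.} A constraint system (cs) is a complete lattice $(\C,\sqsubseteq)$ of assertions, ordered by the amount of information that they carry~\cite{SRP}. In a spatial constraint system (scs) each agent $i$ has a join-preserving \emph{space function} $\s_i:\C\to\C$, and $\s_i(e)$ asserts that $i$ has the information $e$~\cite{KPPV}. Guzm\'an, Knight, Quintero, Ram\'irez, Rueda and Valencia~\cite{G} defined the \emph{distributed space} $\D_I$ of a possibly infinite group $I$ as the meet of its members in the lattice $\Sp(\C)$ of all space functions. They showed that it generalizes distributed knowledge in Kripke and Aumann structures. They also gave a formula for $\D_I$ when $\C$ is completely distributive, and observed that the formula can fail otherwise.

Joins in $\Sp(\C)$ express shared information, and composition expresses nested information. With these operations $\Sp(\C)$ is a \emph{residuated lattice}. When $\C$ is completely distributive it is a special one, since it is then distributive as well~\cite{San}. Linear spaces of matrices under intersection, sum and product are also special, since they satisfy the modular law.

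\emph{This work.} We study the cs $\Hcs$ of closed subspaces of a separable infinite-dimensional Hilbert space. A linear space $\X$ of operators determines an agent, which maps a subspace $e$ to the closed span of $\X e$. We take the operators from one fixed block-diagonal algebra acting with infinite multiplicity, and call the resulting agents \emph{linear}.

Our main result is that the linear agents contain a copy of every countable residuated lattice. Meet becomes distributed information, join becomes shared information, product becomes nesting, and both residuals are preserved. All of these are computed in the whole of $\Sp(\Hcs)$. The unit becomes a closure operator; it cannot in general become the identity. Neither the constraint system nor the algebra of operators depends on the residuated lattice that is represented.

The underlying reason is that a sum of closed subspaces need not be closed. It has long been known that this destroys the modular law~\cite{BvN}. We show that it destroys every law of these five operations that does not follow from the axioms of residuated lattices.

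\subsection*{Contributions and Organization}

Sections~\ref{sec:back} and~\ref{sec:scs} contain background and introduce linear agents. Sections~\ref{sec:dist} and~\ref{sec:app} contain the following results.
\begin{enumerate}
\item Every space function below a linear agent is linear. Thus the distributed space of a non-empty group of linear agents is given by the intersection of their operator spaces, and it equals that of a countable subgroup (Section~\ref{ssec:lin}).
\item Every countable residuated lattice embeds into $\Sp(\Hcs)$ by linear agents, with its unit sent to a closure operator. Countably many prescribed non-empty meets and joins can be preserved (Section~\ref{ssec:univ}).
\item A constant-free law about countable groups, nesting and residuals holds for linear agents if and only if it holds over every cs. The finite inequalities of this kind are those provable in the full Lambek calculus (Section~\ref{ssec:laws}).
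\item Every countable lattice is a lattice of closed subspaces of $\ell^2$ under intersection and closed Minkowski sum. Some lattice of cardinality $\aleph_1$ has no such representation in any Hilbert space (Section~\ref{ssec:mink}).
\item Every countable lattice is a lattice of commuting S5 agents, given by dilations, on one complete Boolean algebra. In Aumann structures only modular lattices arise in this way (Section~\ref{ssec:mm}).
\end{enumerate}
The longest proof is postponed to Section~\ref{sec:proofs}. Earlier work is discussed in Section~\ref{sec:concl}.

\section{Background}\label{sec:back}

We assume elementary lattice theory and functional analysis. The scalar field $\K$ is either $\mathbb R$ or $\mathbb C$. Finite sets count as countable.

\begin{definition}[Residuated Lattices~\cite{GJKO}]
A \emph{residuated lattice} is a lattice $(A,\wedge,\vee)$ with a monoid structure $(\cdot,1)$ and operations $\backslash$ and $/$ such that
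\[
ab\le c \iff a\le c/b \iff b\le a\backslash c .
\]
It is a (unital) \emph{quantale} if the lattice is complete.
\end{definition}

The product of a residuated lattice is monotone, and it preserves all existing joins in each argument.

\begin{definition}[Block Algebras]
Let $(n_k)$ be a countable family of positive integers. Its \emph{block algebra} $N$ consists of the families $X=(X(k))$ of $n_k\times n_k$ matrices with $\|X\|=\sup_k\|X(k)\|<\infty$, where matrices carry the operator norm. Its unit is written $\mathbf 1$. The \emph{predual} $N_*$ consists of the functionals
\[
\phi(X)=\sum_k\operatorname{tr}(\Phi(k)X(k))\qquad\text{with}\qquad \|\phi\|=\sum_k\|\Phi(k)\|_1<\infty,
\]
where $\|\cdot\|_1$ is the trace norm.
\end{definition}

\begin{notation}
We write $[S]$ for the closed linear span of a set $S$ of vectors, and $[\xi]$ for $[\{\xi\}]$. For $\X\subseteq N$, we write $\wspan{\X}$ for its weak$^*$-closed linear span and $\X_\perp$ for the set of $\phi\in N_*$ that vanish on it. Products of sets, such as $\X\Y$, are taken elementwise.
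\end{notation}

The next facts are standard. They follow from $\ell^1$--$\ell^\infty$ duality, dominated convergence and the Hahn--Banach theorem~\cite{Con}.

\begin{proposition}\label{prop:fa}
Let $N$ be a block algebra, and give its closed unit ball $N_1$ the weak$^*$ topology.
\begin{enumerate}
\item $N_*$ is a separable Banach space with dual $N$. The space $N_1$ is compact and metrizable, and convergence in it is convergence in each block.
\item Multiplication is separately weak$^*$-continuous on $N$ and jointly continuous on $N_1$. The scalar $\phi(T)$ depends continuously on $(\phi,T)\in N_*\times N_1$. So do the functionals $\phi(\,\cdot\,T)$ and $\phi(T\,\cdot\,)$, in the norm of $N_*$.
\item The map $\X\mapsto\X_\perp$ is an order anti-isomorphism from the weak$^*$-closed subspaces of $N$ onto the norm-closed subspaces of $N_*$. Each such $\X$ is the annihilator of $\X_\perp$, and
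$\operatorname{dist}(\phi,\X_\perp)=\max\{|\phi(X)| : X\in\X\cap N_1\}$.
\end{enumerate}
\end{proposition}

We shall also use Baire's theorem: in a non-empty completely metrizable space, countably many dense open sets have a common point.

\section{Spatial and Linear Constraint Systems}\label{sec:scs}

We first recall the operations on agents. We then introduce the system studied in this paper.

\subsection{Spatial Constraint Systems}

\begin{definition}[Space Functions and Distributed Spaces~\cite{G}]
A \emph{cs} is a complete lattice $(\C,\sqsubseteq)$, with bottom $\mathit{true}$ and top $\mathit{false}$. A \emph{space function} is a self-map of $\C$ that preserves arbitrary joins. Under the pointwise order, the space functions form a complete lattice $\Sp(\C)$. An \emph{scs} is a cs with a family $(\s_i)_{i\in G}$ of space functions. The \emph{distributed space} of $I\subseteq G$ is $\D_I=\bigsqcap_{i\in I}\s_i$, the meet being taken in $\Sp(\C)$.
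\end{definition}

We identify an agent with its space function. Agent $f$ has the information $e$ at $c$ when $c\sqsupseteq f(e)$, so smaller functions are better informed.

Meets in $\Sp(\C)$ are usually not pointwise, but joins are. The agent $\bigsqcup_{i\in I}\s_i$ has the information \emph{shared} by all members of $I$. The composite $\s_i\circ\s_j$ has the information that $i$ attributes to $j$. If $f=\bigsqcup_{i\in I}\s_i$, then $\bigsqcup_{n\ge1}f^n$ has the \emph{common} information of $I$.

Composition preserves joins in each argument. Hence there is a greatest $h$ with $h\circ g\sqsubseteq f$, written $f/g$, and a greatest $h$ with $g\circ h\sqsubseteq f$, written $g\backslash f$. For instance, $f/g$ is the least informed agent who attributes to $g$ everything that $f$ has. Thus $\Sp(\C)$ is a quantale whose unit is the identity map $\mathrm{id}$.

\subsection{The Hilbert Constraint System}

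From now on, $(n_k)_{k\in\mathbb N}$ is a fixed sequence in which every positive integer occurs infinitely often, and $M$ is its block algebra. We let $M$ act on
\[
\Hs=\bigoplus_{k\in\mathbb N}\K^{n_k}\otimes\ell^2,
\]
where $X$ acts as $X(k)$ on the first factor of the $k$-th summand. The Hilbert space $\Hs$ is separable and infinite-dimensional, so it is isomorphic to $\ell^2$.

\begin{definition}[Hilbert cs]
The cs $\Hcs$ is the lattice of closed subspaces of $\Hs$, ordered by inclusion. Its meets are intersections and its joins are closed linear spans.
\end{definition}

A vector $u$ stands for the equation $\langle x,u\rangle=0$ on an unknown non-zero state $x$. A closed subspace is then a set of equations that contains all its consequences. Join is conjunction, and the meet of two constraints consists of their common consequences. Taking solution sets identifies $\Hcs$ with the order dual of the quantum logic of~\cite{BvN}.

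\begin{definition}[Linear Agents]
For $\X\subseteq M$ and $e\in\Hcs$, let $f_\X(e)=[\X e]$. The maps $f_\X$ are called \emph{linear agents}.
\end{definition}

Bounded operators are continuous, so each $f_\X$ is a space function. It is a modality in the usual sense: a state $x$ satisfies $f_\X(e)$ exactly when $X^*x$ satisfies the equations of $e$ for every $X\in\X$.

For $\xi,\eta\in\Hs$, define $\omega_{\xi,\eta}\in M_*$ by $\omega_{\xi,\eta}(X)=\langle X\xi,\eta\rangle$. Then
\begin{equation}\label{eq:perp}
\eta\perp f_\X([\xi])\iff\omega_{\xi,\eta}\in\X_\perp .
\end{equation}
A space function is determined by its values on the subspaces $[\xi]$, so $f_\X=f_{\wspan{\X}}$. It also follows from the definition that $f_\X\circ f_\Y=f_{\X\Y}$.

A \emph{copy} of $\Hs$ is a subspace $\bigoplus_k\K^{n_k}\otimes K_k$ in which each $K_k\subseteq\ell^2$ is closed and infinite-dimensional.

\begin{lemma}\label{lem:room}
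\begin{enumerate}
\item Every finite set of vectors is orthogonal to some copy. There is an infinite sequence of pairwise orthogonal copies.
\item If $\xi$ lies in a copy and $\eta$ is orthogonal to that copy, then $\omega_{\xi,\eta}=\omega_{\eta,\xi}=0$.
\item For every $\phi\in M_*$, every copy contains vectors $\xi,\eta$ with $\omega_{\xi,\eta}=\phi$ and $\|\xi\|^2=\|\eta\|^2=\|\phi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The $k$-th components of finitely many vectors lie in $\K^{n_k}\otimes F_k$ for some finite-dimensional $F_k$. Take $K_k=F_k^\perp$. For the second claim, split $\ell^2$ into infinitely many infinite-dimensional summands.

(2) A copy and its orthogonal complement are both invariant under $M$.

(3) Singular value decomposition gives $\phi(X)=\sum_k\sum_{i\le n_k}\sigma_{ki}\langle X(k)u_{ki},v_{ki}\rangle$, with unit vectors $u_{ki},v_{ki}$ and numbers $\sigma_{ki}\ge0$ of sum $\|\phi\|$. Choose orthonormal vectors $e_{ki}$ in $K_k$. Put $\xi=\sum\sqrt{\sigma_{ki}}\,u_{ki}\otimes e_{ki}$ and $\eta=\sum\sqrt{\sigma_{ki}}\,v_{ki}\otimes e_{ki}$.
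\end{proof}

\section{Distributed Information}\label{sec:dist}

This section contains our main results. We compute the distributed spaces of linear agents, and then show that these agents are universal.

\subsection{Distributed Spaces of Linear Agents}\label{ssec:lin}

The definition of $\D_I$ ranges over all space functions, and these need not come from operators. In the subspace lattice of $\K^2$, for example, every permutation of the lines gives a space function. The next theorem shows that infinite multiplicity excludes such functions below a linear agent.

\begin{theorem}[Linearity]\label{thm:lin}
The map $\X\mapsto f_\X$ is an order isomorphism from the weak$^*$-closed subspaces of $M$ onto $\{g\in\Sp(\Hcs)\mid g\sqsubseteq f_M\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:perp} and Lemma~\ref{lem:room}(3), $f_\X\sqsubseteq f_\Y$ is equivalent to $\Y_\perp\subseteq\X_\perp$, and hence to $\X\subseteq\Y$. It remains to prove surjectivity. Let $g\sqsubseteq f_M$ and put
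\[
Z=\{(\xi,\eta)\mid \eta\perp g([\xi])\}.
\]
For fixed $\xi$, the section of $Z$ is a closed subspace. The same holds for fixed $\eta$: since $g$ preserves joins, it maps the closed span of that section into $\eta^\perp$. Moreover, $g\sqsubseteq f_M$ implies that $Z$ contains every pair with $\omega_{\xi,\eta}=0$. Taking differences, we obtain the following rule.

\begin{quote}
If two pairs agree in one coordinate and define the same functional, then both lie in $Z$ or neither does.
\end{quote}

We claim that membership in $Z$ depends only on the functional. Suppose that $\omega_{\xi,\eta}=\omega_{\xi'',\eta''}=\phi$. Take a copy orthogonal to these four vectors, and take $\xi',\eta'$ in it with $\omega_{\xi',\eta'}=\phi$. By Lemma~\ref{lem:room}(2), each of the pairs
\[
(\xi,\eta),\qquad(\xi+\xi',\eta),\qquad(\xi+\xi',\eta'),\qquad(\xi',\eta')
\]
defines $\phi$. By the rule, $(\xi,\eta)\in Z$ if and only if $(\xi',\eta')\in Z$. The same argument applies to $(\xi'',\eta'')$, which proves the claim. Thus $Z=\{(\xi,\eta)\mid\omega_{\xi,\eta}\in E\}$ for a set $E\subseteq M_*$.

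The set $E$ contains $0$ and is closed under scalar multiples. Let $\phi_n\in E$ with $\sum_n\|\phi_n\|<\infty$. Write $\phi_n=\omega_{\xi_n,\eta_n}$ as in Lemma~\ref{lem:room}(3), using pairwise orthogonal copies. Then $\xi=\sum_n\xi_n$ and $\eta=\sum_n\eta_n$ converge, and $\omega_{\xi,\eta}=\sum_n\phi_n$. Every pair $(\xi_n,\eta_m)$ lies in $Z$, since its functional is $\phi_n$ or $0$. The sections of $Z$ are closed subspaces, so $(\xi,\eta_m)\in Z$ for all $m$, and then $(\xi,\eta)\in Z$.

Hence $E$ is closed under absolutely convergent sums, and so it is a closed subspace. By Prop.~\ref{prop:fa}(3), $E=\X_\perp$ for a weak$^*$-closed subspace $\X$. Now \eqref{eq:perp} gives $g=f_\X$.
\end{proof}

Guzm\'an et al.\ proved that the distributed space of two dilations is the dilation by the intersection of their structuring elements~\cite[Th.~7]{G}. We obtain a non-distributive counterpart, together with a countable form of their group compactness.

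\begin{corollary}\label{cor:meet}
Let $I\ne\emptyset$, and let $\s_i=f_{\X_i}$ for weak$^*$-closed subspaces $\X_i\subseteq M$. Then $\D_I=f_{\bigcap_{i\in I}\X_i}$. Furthermore, $\D_I=\D_J$ for some countable $J\subseteq I$.
\end{corollary}

\begin{proof}
Every lower bound of the $\s_i$ lies below $f_M$, so the first claim follows from Th.~\ref{thm:lin}. The space $(\bigcap_i\X_i)_\perp$ is the closed span of the spaces $(\X_i)_\perp$. As $M_*$ is separable, countably many of them suffice.
\end{proof}

\begin{example}\label{ex:pent}
Identify a bounded scalar sequence $(x_k)$ with the element of $M$ whose $k$-th block is $x_k$ times the identity. Let $\X$ consist of the sequences with $x_{2m+1}=0$ for all $m$. Let $\Y$ consist of those with $x_{2m}=(m+1)x_{2m+1}$ for all $m$. Let $\X'\supsetneq\X$ consist of those that are constant on the odd indices.

Boundedness forces $\X'\cap\Y=\{0\}$. On the other hand, $\X+\Y$ contains all finitely supported sequences, so its weak$^*$ closure contains $\X'$. Therefore
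\[
f_{\X'}\sqcap(f_\X\sqcup f_\Y)=f_{\X'}\ne f_\X=f_\X\sqcup(f_{\X'}\sqcap f_\Y).
\]
Thus distributed and shared information do not satisfy the modular law.\qed
\end{example}

\subsection{Universality of Linear Agents}\label{ssec:univ}

In Ex.~\ref{ex:pent} the subspaces $\X$ and $\Y$ are almost parallel far out, so their closed sum is much larger than their sum. The next theorem uses this effect to prescribe all the operations at once.

In the next two theorems, $A$ is a countable residuated lattice. We let $\mathfrak M$ and $\mathfrak J$ be countable families of non-empty subsets of $A$, such that each member of $\mathfrak M$ has a meet and each member of $\mathfrak J$ has a join. We assume, as we may, that both families contain all the sets $\{a,b\}$.

\begin{theorem}[Representation by Operator Spaces]\label{thm:op}
For countable $A$, $\mathfrak M$ and $\mathfrak J$ as above, there are weak$^*$-closed subspaces $\X_a\subseteq M$, for $a\in A$, with the following properties.
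\begin{enumerate}
\item $\X_a\subseteq\X_b$ if and only if $a\le b$.
\item $\X_{\bigwedge P}=\bigcap_{a\in P}\X_a$ for every $P\in\mathfrak M$.
\item $\X_{\bigvee P}=\wspan{\bigcup_{a\in P}\X_a}$ for every $P\in\mathfrak J$.
\item $\X_{ab}=\wspan{\X_a\X_b}$ and $\mathbf 1\in\X_1$.
\item $\X_{a/b}=\{X\in M\mid X\X_b\subseteq\X_a\}$ and $\X_{b\backslash a}=\{X\in M\mid \X_bX\subseteq\X_a\}$.
\item For all $a$ and $k$, there is $X\in\X_a$ such that $X(k)$ is invertible.
\end{enumerate}
\end{theorem}

We prove Th.~\ref{thm:op} in Section~\ref{sec:proofs}. The idea is to choose operators, which keep the spaces large, together with functionals, which keep them apart. The main difficulty is the join. An operator assigned to $a\vee b$ must be approximated by sums of operators assigned to $a$ and to $b$, and the new operators then occur inside arbitrary products. We make them almost parallel. The functionals can then be repaired by a small perturbation, using only that the product of $A$ distributes over joins.

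We can now prove the main theorem of the paper.

\begin{theorem}[Universality]\label{thm:main}
For countable $A$, $\mathfrak M$ and $\mathfrak J$ as above, there is an scs $(\Hcs,\subseteq,(\s_a)_{a\in A})$ of pairwise distinct linear agents such that, in $\Sp(\Hcs)$,
\[
\D_P=\s_{\bigwedge P}\quad(P\in\mathfrak M),\qquad\qquad
\bigsqcup_{a\in P}\s_a=\s_{\bigvee P}\quad(P\in\mathfrak J),
\]
\[
\s_a\circ\s_b=\s_{ab},\qquad \s_a/\s_b=\s_{a/b},\qquad \s_b\backslash\s_a=\s_{b\backslash a}.
\]
The agent $\s_1$ is a closure operator.
\end{theorem}

\begin{proof}
Let $\s_a=f_{\X_a}$, with $\X_a$ as in Th.~\ref{thm:op}. The set of space functions below $f_M$ is closed under joins and non-empty meets. Hence Th.~\ref{thm:lin} and parts (1)--(4) of Th.~\ref{thm:op} give distinctness and the equations for meets, joins and composition. They also give $\mathrm{id}\sqsubseteq\s_1=\s_1\circ\s_1$.

Since $(a/b)b\le a$ and $b(b\backslash a)\le a$, we have $\s_{a/b}\sqsubseteq\s_a/\s_b$ and $\s_{b\backslash a}\sqsubseteq\s_b\backslash\s_a$. For the reverse inequalities we first show that both residuals lie below $f_M$.

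Let $e\in\Hcs$ and $V=f_M(e)$, so that $e\subseteq V$. The subspace $V$ is invariant under $M$. Hence it is the orthogonal sum of its intersections $V_k$ with the summands of $\Hs$, and every invertible $n_k\times n_k$ matrix maps $V_k$ onto itself. By part (6) of Th.~\ref{thm:op},
\[
\s_b(V)=V,\qquad\text{and}\qquad \X_b\xi\subseteq V\ \text{ implies }\ \xi\in V .
\]
If $g=\s_a/\s_b$, then $g(e)\subseteq g(V)=g(\s_b(V))\subseteq\s_a(V)\subseteq V$. If $g=\s_b\backslash\s_a$, then $\s_b(g(e))\subseteq\s_a(e)\subseteq V$, and so again $g(e)\subseteq V$.

In both cases $g\sqsubseteq f_M$, so $g=f_\Y$ for some $\Y$ by Th.~\ref{thm:lin}. The same theorem gives $\Y\X_b\subseteq\X_a$ in the first case and $\X_b\Y\subseteq\X_a$ in the second. Part (5) of Th.~\ref{thm:op} then gives $g\sqsubseteq\s_{a/b}$ and $g\sqsubseteq\s_{b\backslash a}$, respectively.
\end{proof}

\begin{remark}[The Unit]
We have $\mathrm{id}=f_{\K\mathbf 1}$. By Th.~\ref{thm:lin}, the only space function strictly below it is the constant map $\mathit{true}$. Hence $\s_1=\mathrm{id}$ is impossible as soon as $A$ has two elements strictly below $1$. Th.~\ref{thm:main} also makes no claim about the top and bottom of $\Sp(\Hcs)$.\qed
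\end{remark}

\subsection{The Laws of Group Information}\label{ssec:laws}

\begin{definition}[Laws]
\emph{Group terms} are built inductively from variables by product, the two residuals, and meets and joins of non-empty countable families. There are no constants. A \emph{law} is an implication from countably many inequalities between group terms to one such inequality. It is \emph{finitary} if it is a finite expression.
\end{definition}

Group terms express the distributed, shared and common information of countable groups, nested in any way.

\begin{theorem}[Completeness]\label{thm:laws}
For any law, the following are equivalent.
\begin{enumerate}
\item It holds in every quantale.
\item It holds in $\Sp(\C)$ for every cs $\C$.
\item It holds in $\Sp(\Hcs)$ whenever its variables denote linear agents.
\end{enumerate}
A finitary law satisfies these conditions if and only if it holds in every residuated lattice.
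\end{theorem}

\begin{proof}
Clearly (1) implies (2), and (2) implies (3). Suppose that the law fails in a quantale under some assignment. It has countably many subterms, and their values generate a countable residuated lattice $A$. Each meet or join used in the evaluation belongs to $A$, so it is also a meet or join in $A$. Put the corresponding sets into $\mathfrak M$ and $\mathfrak J$. The embedding of Th.~\ref{thm:main} preserves the value of every subterm, and it preserves and reflects the order. Thus (3) fails. For a finitary law, the same argument applies to a failure in any residuated lattice.
\end{proof}

The inequalities valid in all residuated lattices are those provable in the full Lambek calculus, and they form a decidable set~\cite{OK,GJKO}. Hence that calculus is sound and complete for the finite constant-free inequalities of $\Sp(\Hcs)$, and their validity is decidable.

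\subsection{Summary of Section~\ref{sec:dist}}

Space functions below linear agents are linear (Th.~\ref{thm:lin}), so distributed information is intersection of operator spaces (Cor.~\ref{cor:meet}). Linear agents represent every countable residuated lattice, with a closure operator as unit (Th.~\ref{thm:main}). Consequently $\Hcs$ refutes every law that fails over any constraint system (Th.~\ref{thm:laws}).

\section{Applications to Minkowski Addition and Mathematical Morphology}\label{sec:app}

We now apply the method of almost parallel subspaces to the constraints themselves. We then use the resulting subspaces as structuring elements. The proofs in this section do not depend on Section~\ref{sec:proofs}.

\subsection{Minkowski Addition of Subspaces}\label{ssec:mink}

The \emph{Minkowski sum} of two sets of vectors is $S+S'=\{u+v\mid u\in S,\ v\in S'\}$. For linear subspaces it is related to intersection by the modular law. We show that no non-trivial lattice identity survives when the sum is replaced by its closure.

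\begin{theorem}\label{thm:lat}
For every countable lattice $L$ there is an injective map $a\mapsto U_a$ from $L$ to $\Hcs$ such that $U_{a\wedge b}=U_a\cap U_b$ and $U_{a\vee b}=\cl(U_a+U_b)$.
\end{theorem}

\begin{proof}
Let $\Gamma(L)$ be the set of monotone maps $c\mapsto U_c$ from $L$ to $\Hcs$. Write $P_c$ for the orthogonal projection onto $U_c$. The projections form a completely metrizable space in the strong operator topology. Monotonicity says that $P_dP_c=P_c$ for $c\le d$, which is a closed condition. Thus $\Gamma(L)$ is non-empty and completely metrizable in the product topology.

Fix $a,b\in L$, $\xi\in\Hs$ and $\varepsilon>0$. The condition
\begin{equation}\label{eq:latjoin}
\|P_{a\vee b}\xi-P_a\alpha-P_b\beta\|<\varepsilon\quad\text{for some }\alpha,\beta\in\Hs
\end{equation}
is open. To see that it is dense, take $(U_c)\in\Gamma(L)$ and a neighbourhood of it that restricts $P_c\zeta$ for finitely many pairs $(c,\zeta)$. Put $x=P_{a\vee b}\xi$. Adjoin to $\Hs$ a new orthogonal unit vector $u$, and let $\theta>0$. Obtain $U'_c$ from $U_c$ by ad\-join\-ing $u$ if $c\ge a$, and adjoining $u+\theta x$ if $c\ge b$. This family is monotone.

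If $c\ge a\vee b$, then $x\in U_c$. Hence each $U'_c$ is one of
\[
U_c,\qquad U_c\oplus\K u,\qquad U_c\oplus\K\,(u+\theta(x-P_cx)),
\]
where the sums are orthogonal. It follows that $\|P'_c\zeta-P_c\zeta\|\le\theta\|x\|\|\zeta\|$ for $\zeta\in\Hs$. Moreover,
\[
P'_{a\vee b}\xi=x=\theta^{-1}\bigl((u+\theta x)-u\bigr)\in U'_a+U'_b .
\]
Transport $(U'_c)$ by a unitary map from $\Hs\oplus\K u$ onto $\Hs$ that fixes $\xi$ and the finitely many vectors $\zeta$ and $P_c\zeta$. For small $\theta$, the result lies in the neighbourhood and satisfies \eqref{eq:latjoin}.

Let $\xi$ range over a countable dense set and $\varepsilon$ over the positive rationals. We find that the join-preserving maps include a countable intersection of dense open subsets of $\Gamma(L)$. Orthogonal complementation is a homeomorphism from $\Gamma(L)$ to $\Gamma(L^{\mathrm{op}})$. Applying the result just proved to $L^{\mathrm{op}}$, we get the same conclusion for the meet-preserving maps.

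Finally, let $a\not\le b$. The condition $P_bP_a\ne P_a$ is open. It is also dense: adjoin $u$ to $U_c$ exactly when $c\ge a$, and transport as before. Baire's theorem now gives the required map.
\end{proof}

Thus a universal sentence about $\wedge$ and $\vee$ holds in $\Hcs$ if and only if it holds in all lattices. In particular, finite implications between lattice inequalities over $\Hcs$ are decidable in polynomial time, as they are for all lattices~\cite{Cos}. For complex Hilbert spaces the problem becomes undecidable when orthogonality and the bounds are added~\cite{Fri}.

Countability is needed in Th.~\ref{thm:lat}, even if non-separable spaces are allowed.

\begin{proposition}\label{prop:aleph}
There is a lattice of cardinality $\aleph_1$ that does not embed into the lattice of closed subspaces of any Hilbert space.
\end{proposition}

\begin{proof}
Take two copies of the lattice of intervals of $\omega_1$, ordered by inclusion. Identify their empty intervals, call that element $\bot$, and add a new top $\top$. We mark intervals in the second copy by a prime. Then $\{i\}\vee\{i\}'=\top$ for every $i<\omega_1$.

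Suppose that $c\mapsto U_c$ is an embedding, and take a unit vector $x\in U_\top$ orthogonal to $U_\bot$. Choose $y_i\in U_{\{i\}}$ and $z_i\in U_{\{i\}'}$ with $\|x-y_i-z_i\|\le1/2$. Exchanging the copies if necessary, we find an uncountable $S\subseteq\omega_1$ on which the $y_i$ are bounded and $\operatorname{Re}\langle y_i,x\rangle\ge1/4$.

The closed convex hulls of the sets $\{y_i\mid i\in S,\ i\ge\beta\}$ form a decreasing family of non-empty weakly compact sets. Let $y$ be a common point. It lies in the closed convex hull of countably many $y_i$, say with indices below $\beta$. Then $y\in U_{[0,\beta)}\cap U_{[\beta,\omega_1)}=U_\bot$. This contradicts $\operatorname{Re}\langle y,x\rangle\ge1/4$.
\end{proof}

\subsection{Dilations as Space Functions}\label{ssec:mm}

In this subsection $\K=\mathbb R$. Write $\reg X$ for the interior of the closure of $X\subseteq\Hs$. An \emph{image} is a set $X$ with $X=\reg X$. The images, ordered by inclusion, form a complete Boolean algebra $\mathbf B$. The join of a family of images is $\reg$ of its union.

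\begin{definition}[Dilations]
The \emph{dilation} by a closed set $S\subseteq\Hs$ is the map $\delta_S(X)=\reg(X+S)$ on $\mathbf B$.
\end{definition}

The proof of~\cite[Th.~7]{G} evaluates dilations on single points. Points are not images in our sense, so we use the completeness of $\Hs$ in their place.

\begin{proposition}\label{prop:dil}
Let $S$, $S'$ and $S_i$, for $i\in I\ne\emptyset$, be closed sets.
\begin{enumerate}
\item $\delta_S$ is a space function, and $\delta_S\circ\delta_{S'}=\delta_{\cl(S+S')}$.
\item $\delta_S\sqsubseteq\delta_{S'}$ if and only if $S\subseteq S'$.
\item $\bigsqcap_{i\in I}\delta_{S_i}=\delta_{\bigcap_iS_i}$ in $\Sp(\mathbf B)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $X$ and $Y$ be open. Then $Y$ meets $X$ if and only if it meets $\reg X$. Also, $Y$ meets $X+S$ if and only if the open set $Y-S$ meets $X$. Hence $\reg((\reg X)+S)=\reg(X+S)$. Both claims follow, because Minkowski addition is associative and distributes over unions, and because $X+R=X+\cl R$ for open $X$ and any $R$.

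(2) Suppose that $\delta_S\sqsubseteq\delta_{S'}$. For every open ball $B$ centred at $0$ we have $S\subseteq\delta_S(B)\subseteq\cl(B+S')$, so $S\subseteq S'$. The converse is clear.

(3) By (2), the right-hand side is a lower bound. Let $g$ be any lower bound, and suppose that $g(X_0)$ meets an image $Y_0$. We choose open balls $X_n,Y_n$ of radius at most $2^{-n}$, with closures inside $X_{n-1}$ and $Y_{n-1}$ respectively, such that $g(X_n)$ meets $Y_n$.

To do so, note that $X_{n-1}$ is the join of all the balls allowed for $X_n$. Since $g$ preserves joins, $g(X_n)$ meets $Y_{n-1}$ for one of them. Take $Y_n$ with closure inside that intersection.

The balls shrink to points $x\in X_0$ and $y\in Y_0$. For all $i$ and $n$, the set $X_n+S_i$ meets $Y_n$. As $S_i$ is closed, $y-x\in S_i$. Hence $\delta_{\bigcap_iS_i}(X_0)$ meets $Y_0$. Taking for $Y_0$ the Boolean complement of $\delta_{\bigcap_iS_i}(X_0)$, we conclude that $g(X_0)\subseteq\delta_{\bigcap_iS_i}(X_0)$.
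\end{proof}

A space function $f$ on a Boolean cs is an \emph{S5 agent} if it is a closure operator such that $f(X)$ is disjoint from $Y$ exactly when $X$ is disjoint from $f(Y)$. On a power set, these are the saturation maps of partitions. Up to complementation they are the knowledge operators of Aumann structures.

\begin{theorem}\label{thm:bool}
For every countable lattice $L$ there are pairwise distinct S5 agents $(\s_a)_{a\in L}$ on $\mathbf B$, all of them dilations, such that
\[
\D_{\{a,b\}}=\s_{a\wedge b}\qquad\text{and}\qquad\s_a\circ\s_b=\s_b\circ\s_a=\s_{a\vee b}.
\]
\end{theorem}

\begin{proof}
Let $\s_a=\delta_{U_a}$, with $U_a$ as in Th.~\ref{thm:lat}. This is an S5 agent because $0\in U_a=U_a+U_a=-U_a$. The remaining claims follow from Prop.~\ref{prop:dil}.
\end{proof}

\begin{remark}
In an Aumann structure, distributed knowledge is given by intersection of equivalence relations, and nesting by their composition. Equivalence relations $T\subseteq R$ and $S$ satisfy $R\cap(S\circ T)=(R\cap S)\circ T$. A lattice represented there as in Th.~\ref{thm:bool} is therefore modular. Thus, even for S5 agents on Boolean constraint systems, the distributed spaces of~\cite{G} obey strictly fewer laws than the distributed knowledge that they generalize.\qed
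\end{remark}

\subsection{Summary of Section~\ref{sec:app}}

Intersection and closed Minkowski sum of subspaces realize every countable lattice (Th.~\ref{thm:lat}), but not every lattice of cardinality $\aleph_1$ (Prop.~\ref{prop:aleph}). Dilations by these subspaces realize every countable lattice by commuting S5 agents on one Boolean cs (Th.~\ref{thm:bool}).

\section{Proofs of Section~\ref{sec:dist}}\label{sec:proofs}

This section proves Th.~\ref{thm:op}. We define a complete space of candidate representations, and show that a generic one has all the required properties.

\subsection{Models}

For all $a,b\in A$ and every rational $\delta\in(0,1]$, take countably infinitely many \emph{sum pairs} and countably infinitely many \emph{product pairs}. Each is a pair $(y,z)$ of letters with \emph{degrees} $\deg y=a$ and $\deg z=b$, and has \emph{width} $\delta$. All these letters are distinct, and they form a countable alphabet $\Sigma$. The degree of a word is the product in $A$ of the degrees of its letters. The empty word has degree $1$.

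Take also a countable set $J$ of \emph{tests}, each with a \emph{type} in $A$, such that every type occurs infinitely often.

\begin{definition}[Models]
A \emph{model} over a block algebra $N$ assigns $T_x\in N$ to each letter $x$, and $\rho_j\in N_*$ to each test $j$. For a word $w$, let $T_w$ be the corresponding product; for the empty word it is $\mathbf 1$. We require the following.
\begin{itemize}
\item[(M.1)] $\|T_x\|\le1$ for every letter. For a pair $(y,z)$ of width $\delta$, we have $\|T_z-T_y\|\le\delta$ if it is a sum pair, and $\|T_yT_z\|\le\delta^2$ if it is a product pair.
\item[(M.2)] If $j$ has type $c$ and $\deg w\le c$, then $\rho_j(T_w)=0$.
\end{itemize}
\end{definition}

Let $\Omega\subseteq M_1^\Sigma\times M_*^J$ be the set of models over $M$. Here $M_1$ has the weak$^*$ topology and $M_*$ has the norm topology. By Prop.~\ref{prop:fa}, $\Omega$ is closed and hence completely metrizable. It contains the zero model.

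For a model in $\Omega$, define
\[
\X_a=\wspan{\{T_w\mid\deg w\le a\}} .
\]
By (M.2), tests of type $a$ vanish on $\X_a$. Separate continuity of multiplication gives
\begin{equation}\label{eq:lax}
a\le b\Rightarrow\X_a\subseteq\X_b,\qquad \X_a\X_b\subseteq\X_{ab},\qquad\mathbf 1\in\X_1 .
\end{equation}

\subsection{Adding Blocks}

We shall modify models by adding new blocks. For a block algebra $N$, a \emph{folding} is a size-preserving bijection from the blocks of $M\oplus N$ to those of $M$. It carries models over $M\oplus N$ to models over $M$. Every size occurs infinitely often in $M$, so there are foldings that fix any given finite set of blocks of $M$.

\begin{lemma}\label{lem:fold}
Let $O\subseteq\Omega$ be open and let $(T,\rho)\in O$. There are finite sets $\Sigma_0\subseteq\Sigma$ and $J_0\subseteq J$, a number $\varepsilon_0>0$ and an integer $k_0$ with the following property. Suppose that $(T',\rho')$ is a model over some $M\oplus N$ with
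\[
\|T'_x|_M-T_x\|\le\varepsilon_0\quad(x\in\Sigma_0),\qquad
\|\rho'_j-(\rho_j\oplus0)\|\le\varepsilon_0\quad(j\in J_0).
\]
Then every folding that fixes the first $k_0$ blocks carries $(T',\rho')$ into $O$.
\end{lemma}

\begin{proof}
Choose $\Sigma_0,J_0,\varepsilon_0,k_0$ so that $O$ contains every model that is close to $(T,\rho)$ in the following sense. Its letters in $\Sigma_0$ are within $\varepsilon_0$ on the first $k_0$ blocks, and its tests in $J_0$ are within $3\varepsilon_0$. Increase $k_0$ until, for each $j\in J_0$, the part of $\rho_j$ on the remaining blocks has norm at most $\varepsilon_0$. A folding that fixes the first $k_0$ blocks sends $\rho_j\oplus0$ to within $2\varepsilon_0$ of $\rho_j$. It therefore sends $\rho'_j$ to within $3\varepsilon_0$ of $\rho_j$.
\end{proof}

A model is \emph{tame} if only finitely many $T_x$ and $\rho_j$ are non-zero, and there is an $\ell$ such that $\rho_j(T_w)=0$ for every test $j$ and every word of length $|w|>\ell$.

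\begin{lemma}\label{lem:tame}
The tame models are dense in $\Omega$.
\end{lemma}

\begin{proof}
Let $(T,\rho)$ lie in an open set $O$. Conditions (M.1) and (M.2) are preserved if we assign zero to all but finitely many pairs and tests. So we may assume that this has been done. Apply Lemma~\ref{lem:fold} to this model.

Let $E_{hi}$ denote the matrix units of size $m+1$, indexed from $0$ to $m$, and let $S_m=\sum_{i=1}^mE_{i-1,i}$. The $(0,m)$ entry of $S_m^n$ is $1$ if $n=m$, and $0$ otherwise. The $(m+1)\times(m+1)$ matrices over $M$ form a block algebra. Let $N$ be the product of these algebras over all $m>\ell$. For $0<r<1$, put
\[
T'_x=rT_x\oplus(T_x\otimes S_m)_{m>\ell},\qquad
\rho'_j\bigl(X\oplus(Y_m)_{m>\ell}\bigr)=\rho_j(X)-\sum_{m>\ell}r^m\rho_j\bigl((Y_m)_{0m}\bigr).
\]
Condition (M.1) holds. The value $\rho'_j(T'_w)$ is $r^{|w|}\rho_j(T_w)$ if $|w|\le\ell$, and $0$ otherwise. So $(T',\rho')$ is a tame model. Choose $r\ge1-\varepsilon_0$, and then choose $\ell$ so that $\|\rho_j\|\sum_{m>\ell}r^m\le\varepsilon_0$ for all $j$. Lemma~\ref{lem:fold} now gives a tame model in $O$.
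\end{proof}

The other blocks that we add are weighted paths. An \emph{edge} is a finitely supported function $\lambda:\Sigma\to\mathbb R$. We write $\hat x$ for the indicator function of the letter $x$. A \emph{path} is a sequence $\pi=(\lambda_1,\dots,\lambda_m)$ of edges, where $m\ge0$. It determines a block of size $m+1$, with matrices and a functional of norm one given by
\[
Q_x=\sum_{i=1}^m\lambda_i(x)E_{i-1,i},\qquad\chi_\pi(Y)=Y_{0m}.
\]
The function $w\mapsto\chi_\pi(Q_w)$ has value $\prod_i\lambda_i(x_i)$ on a word $x_1\cdots x_m$, and vanishes on words of other lengths. We denote this function by $\lambda_1\otimes\dots\otimes\lambda_m$. The norms that occur in (M.1) are
\begin{equation}\label{eq:norms}
\begin{gathered}
\|Q_x\|=\max_i|\lambda_i(x)|,\qquad
\|Q_z-Q_y\|=\max_i|\lambda_i(z)-\lambda_i(y)|,\\
\|Q_yQ_z\|=\max_{i<m}|\lambda_i(y)\lambda_{i+1}(z)|,
\end{gathered}
\end{equation}
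where an empty maximum is $0$.

To \emph{attach} a path to a model is to add its block, let each letter $x$ act there as $Q_x$, and extend each test by zero. We may afterwards add a multiple of $\chi_\pi$ to a test.

A path \emph{spells} the word $x_1\cdots x_m$ with weights $\mu_i>0$ if $\lambda_i=\mu_i\hat x_i$ for all $i$. In that case $\chi_\pi$ has value $\prod_i\mu_i$ on this word and vanishes on every other word.

\subsection{Generic Models}

Fix a countable dense set $\Delta\subseteq M_*$. Write $X\approx_{k,\varepsilon}Y$ if $X-Y$ has norm less than $\varepsilon$ on each of the first $k$ blocks.

\begin{lemma}\label{lem:gen}
Some model in $\Omega$ satisfies the following for all $a,b\in A$, all $k\in\mathbb N$ and all rational $\varepsilon>0$.
\begin{itemize}
\item[\rm(G.1)] For each $\phi\in\Delta$, there are a letter $x$ of degree $a$ and a test $j$ of type $a$ with $\|\phi-\rho_j\|<|\phi(T_x)|+\varepsilon$.
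\item[\rm(G.2)] If $a\not\le b$, there are a letter $x$ of degree $a$ and a test $j$ of type $b$ with $\rho_j(T_x)\ne0$.
\item[\rm(G.3)] If $P\in\mathfrak M$ and $j$ has type $\bigwedge P$, then $\rho_j$ has distance less than $\varepsilon$ from a finite sum of tests with types in $P$.
\item[\rm(G.4)] For each letter $t$ of degree $a\vee b$, there is a sum pair $(y,z)$ of degrees $(a,b)$ and some width $\delta$ with $\delta^{-1}(T_z-T_y)\approx_{k,\varepsilon}T_t$.
\item[\rm(G.5)] If $P\in\mathfrak J$ and the letter $t$ has degree $\bigvee P$, then $T_x\approx_{k,\varepsilon}T_t$ for some letter $x$ whose degree is the join of a finite non-empty subset of $P$.
\item[\rm(G.6)] For each letter $t$ of degree $ab$, there is a product pair $(y,z)$ of degrees $(a,b)$ and some width $\delta$ with $\delta^{-2}T_yT_z\approx_{k,\varepsilon}T_t$.
\item[\rm(G.7)] For each test $j$ of type $a/b$, there are a test $j'$ of type $a$ and a letter $z$ of degree $b$ such that $T_z$ is invertible on the first $k$ blocks and $\|\rho_{j'}(\,\cdot\,T_z)-\rho_j\|<\varepsilon$. The same holds with $b\backslash a$ and $\rho_{j'}(T_z\,\cdot\,)$.
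\end{itemize}
\end{lemma}

\begin{proof}
There are countably many instances, and each defines an open subset of $\Omega$ by Prop.~\ref{prop:fa}. By Baire's theorem, it suffices to satisfy one given instance inside a given non-empty open set $O$.

Take a tame model $(T,\rho)\in O$, with length bound $\ell$, and apply Lemma~\ref{lem:fold} to it. Enlarge $\Sigma_0$ and $J_0$ to finite sets that contain every non-zero letter and test, as well as the letter $t$ or test $j$ given in the instance. We also make $\Sigma_0$ a union of pairs. We use the following terms.
\begin{itemize}
\item Letters in $\Sigma_0$ and tests in $J_0$ are \emph{old}. The others are \emph{fresh}. They keep the value zero unless we say otherwise.
\item A \emph{free letter} is the first letter of a fresh product pair whose second letter stays zero. Free letters exist in every degree, and (M.1) only requires their norm to be at most $1$.
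\item For an old test $j$, let $W_j$ be the finite set of words $v$ with $\rho_j(T_v)\ne0$ in the given model. These words have old letters and length at most $\ell$. If $j$ has type $c$, then $\deg v\not\le c$ for all $v\in W_j$.
\end{itemize}
Fix $\kappa\in(0,1]$ less than half the width of every old pair. By \eqref{eq:norms}, a path satisfies (M.1) for the old pairs whenever its edges have modulus at most $\kappa$ on old letters.

In each case below, the old letters keep their values on $M$. The old tests are either just extended by zero or changed by $O(\delta)$ in norm. Here $\delta$ can be chosen as small as we like, and the implied constants do not depend on it. Lemma~\ref{lem:fold} then gives a model in $O$, using a folding that also fixes the first $k$ blocks. Such a folding preserves (G.2)--(G.7). For (G.1) no block is added, and we use the identity folding.

\medskip\noindent\emph{(G.1) Duality.} By Prop.~\ref{prop:fa}(3), there are $X\in\X_a\cap M_1$ and $\psi\in(\X_a)_\perp$ with $\|\phi-\psi\|<|\phi(X)|+\varepsilon$. Assign $X$ to a free letter of degree $a$, and $\psi$ to a fresh test of type $a$. By \eqref{eq:lax}, the new value of any word $w$ lies in the original space $\X_{\deg w}$. Hence (M.2) holds.

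\medskip\noindent\emph{(G.2) Separation.} Take a free letter $x$ of degree $a$. Attach the one-edge path $\pi=(\hat x)$, and assign $\chi_\pi$ to a fresh test of type $b$. This test is non-zero only on the word $x$. Since $a\not\le b$, (M.2) holds.

\medskip\noindent\emph{(G.3) Meets.} For each $v\in W_j$, choose $a_v\in P$ with $\deg v\not\le a_v$. Attach a path $\pi_v$ that spells $v$ with all weights equal to $\kappa$, and put
\[
\sigma_v=\kappa^{-|v|}\rho_j(T_v)\chi_{\pi_v}.
\]
This functional is non-zero only on the word $v$, so we may assign it to a fresh test of type $a_v$. The functional $\rho_j-\sum_v\sigma_v$ vanishes on all words, so we may assign it to a fresh test of any type in $P$. These fresh tests add up to $\rho_j$.

\medskip\noindent\emph{(G.4) Binary joins.} Take a fresh sum pair $(y,z)$ of degrees $(a,b)$ and width $\delta$. On $M$, put $T_y=0$ and $T_z=\delta T_t$. Then (M.1) holds, and $\delta^{-1}(T_z-T_y)=T_t$ on $M$. We must restore (M.2).

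Let $j$ be an old test of type $c$, and let $v=x_1\cdots x_m\in W_j$. Consider the words obtained from $v$ by replacing each occurrence of $t$ by $y$ or by $z$. Since the product distributes over joins, $\deg v$ is the join of their degrees. Hence one of them, say $v'=x'_1\cdots x'_m$, has $\deg v'\not\le c$. Define edges by
\[
(\alpha_i,\beta_i)=
\begin{cases}
(\hat x_i,\ \hat x_i)&\text{if }x_i\ne t,\\
(\hat t+\delta\hat z,\ \hat t+\delta\hat z)&\text{if }x_i=t\text{ and }x'_i=z,\\
(\hat t+\delta\hat z,\ \hat t-\delta\hat y)&\text{if }x_i=t\text{ and }x'_i=y.
\end{cases}
\]
Put $\alpha^v=\alpha_1\otimes\dots\otimes\alpha_m$ and $\beta^v=\beta_1\otimes\dots\otimes\beta_m$. With the new values of $y$ and $z$, every word $w$ satisfies
\begin{equation}\label{eq:alpha}
\rho_j(T_w)=\sum_{v\in W_j}\rho_j(T_v)\,\alpha^v(w).
\end{equation}
Indeed, both sides vanish if $w$ contains a fresh letter other than $z$. Otherwise both equal $\delta^n\rho_j(T_u)$, where $u$ is obtained from $w$ by changing its $n$ occurrences of $z$ to $t$.

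If $\beta^v(w)\ne0$, then $w$ has length $m$ and its $i$-th letter is $x_i$ or $x'_i$. As $\deg x_i\ge\deg x'_i$, it follows that $\deg w\ge\deg v'$, and so $\deg w\not\le c$. Thus (M.2) will hold for $j$ once each $\alpha^v$ in \eqref{eq:alpha} is replaced by $\beta^v$. Now
\[
\beta^v-\alpha^v=\sum_{i=1}^m\beta_1\otimes\dots\otimes\beta_{i-1}\otimes(\beta_i-\alpha_i)\otimes\alpha_{i+1}\otimes\dots\otimes\alpha_m ,
\]
and each $\beta_i-\alpha_i$ is either $0$ or $-\delta(\hat y+\hat z)$. For each index $i$ of the second kind, attach the path
\[
\pi=(\kappa\beta_1,\dots,\kappa\beta_{i-1},\ \hat y+\hat z,\ \kappa\alpha_{i+1},\dots,\kappa\alpha_m),
\]
and add $-\delta\kappa^{1-m}\rho_j(T_v)\chi_\pi$ to the test $j$.

Every edge $\lambda$ of this path is bounded by $1$, is bounded by $\kappa$ on old letters, and satisfies $|\lambda(z)-\lambda(y)|\le\delta$. So (M.1) holds. Doing this for all $v\in W_j$ performs the replacement in \eqref{eq:alpha}. It changes $\rho_j$ in norm by at most
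\[
\delta\,\ell\,\kappa^{-\ell}\sum_{v\in W_j}|\rho_j(T_v)|=O(\delta).
\]

\medskip\noindent\emph{(G.5) Infinite joins.} Let $P'$ be the directed set of joins of finite non-empty subsets of $P$. For a word $v$ and $d\in P'$, let $v[d]$ be the degree of $v$ computed with $d$ in place of $\deg t$.

Let $j$ be an old test of type $c$, and let $v\in W_j$. Suppose that $v[d]\le c$ for all $d\in P'$. By directedness, the same bound holds when different elements of $P'$ are used at different occurrences of $t$. Taking the join at one occurrence at a time gives $\deg v\le c$, which is false. So $v[d]\not\le c$ for some $d$. There are finitely many pairs $(j,v)$, so a single $d\in P'$ works for all of them.

Assign $T_t$ to a free letter $x$ of degree $d$. If now $\rho_j(T_w)\ne0$, then $w$ arises from some $v\in W_j$ by changing some occurrences of $t$ to $x$. Hence $\deg w\ge v[d]$, and (M.2) holds.

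\medskip\noindent\emph{(G.6) Products.} Take a fresh product pair $(y,z)$ of degrees $(a,b)$ and width $\delta$. On $M$, put $T_y=\delta T_t$ and $T_z=\delta\mathbf 1$. Then (M.1) holds, and $\delta^{-2}T_yT_z=T_t$ on $M$.

Let $w$ be a word over $\Sigma_0\cup\{y,z\}$. Obtain $\bar w$ from it by changing each $y$ to $t$ and deleting each $z$. An occurrence of $y$ or $z$ is \emph{matched} if it belongs to a factor $yz$ of two consecutive letters. Let $n(w)$ be the number of occurrences of $y$ and $z$, and let $s(w)$ be the number of unmatched ones. Then $T_w=\delta^{n(w)}T_{\bar w}$.

Call $w$ \emph{bad} for an old test $j$ of type $c$ if $\deg w\le c$ and $\rho_j(T_w)\ne0$. In that case $\bar w\in W_j$. Also $s(w)\ge1$, since $s(w)=0$ would give $\deg w=\deg\bar w\not\le c$.

For each bad word $w$, attach a path $\pi$ that spells it. Use weight $\kappa$ on old letters, $\delta$ on matched occurrences, and $1$ on unmatched ones. The product $\lambda_i(y)\lambda_{i+1}(z)$ is then always $0$ or $\delta^2$, so (M.1) holds. Add to $\rho_j$ the multiple of $\chi_\pi$ that cancels its value on $w$. This affects no other word. The coefficient has modulus at most
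\[
\delta^{s(w)}\kappa^{-\ell}\|\rho_j\| .
\]
A bad word has at most $\ell$ letters other than $z$, and hence at most $\ell$ matched occurrences of $z$. So $|w|\le2\ell+s(w)$. With $q=|\Sigma_0|+2$, there are at most $q^{2\ell+s+1}$ bad words with $s(w)=s$. For $\delta\le1/(2q)$, the total correction to $\rho_j$ therefore converges in norm and is at most
\begin{equation}\label{eq:series}
\kappa^{-\ell}\|\rho_j\|\,q^{2\ell+1}\sum_{s\ge1}(q\delta)^s=O(\delta).
\end{equation}

\medskip\noindent\emph{(G.7) Residuals.} Let $\phi=\rho_j$, where $j$ has type $a/b$. Take a free letter $z$ of degree $b$, and put $T_z=\delta\mathbf 1$ on $M$. This is invertible on every block of $M$. Assign $\delta^{-1}\phi$ to a fresh test $j'$ of type $a$.

We correct the old tests and $j'$ as in (G.6). Now $\bar w$ is obtained by deleting each $z$, and $s(w)$ is the number of occurrences of $z$. Each bad word is spelled with weight $\kappa$ on old letters and weight $1$ on $z$.

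A bad word for an old test has $s(w)\ge1$. By \eqref{eq:series}, the old tests change by $O(\delta)$. A bad word for $j'$ may have $s(w)=0$. Its coefficient $\gamma_w$ satisfies
\[
|\gamma_w|\le\delta^{s(w)-1}\kappa^{-\ell}\|\phi\| ,
\]
and these coefficients are summable by the same count. We obtain a model $(T',\rho')$ over $M\oplus N$. For $X\in M\oplus N$ we have
\[
\rho'_{j'}(XT'_z)=\phi(X|_M)+\sum_w\gamma_w\,(X^{w}Q_z)_{0,|w|},
\]
where $w$ ranges over the bad words for $j'$, and $X^w$ is the component of $X$ in the block attached for $w$.

The last column of $Q_z$ in that block is zero unless $w$ ends in $z$. Suppose that $w=vz$. Then $(\deg v)b\le a$, so $\deg v\le a/b$. If $v$ contained no $z$, then (M.2) for the original model would give $\phi(T_v)=0$, and $w$ would not be bad. Hence only words with $s(w)\ge2$ contribute to the sum. Their total contribution has norm at most
\[
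\kappa^{-\ell}\|\phi\|\sum_{s\ge2}q^{2\ell+s+1}\delta^{s-1}=O(\delta).
\]
Since $\rho'_j$ is also within $O(\delta)$ of $\phi\oplus0$, we get $\|\rho'_{j'}(\,\cdot\,T'_z)-\rho'_j\|<\varepsilon$ for small $\delta$.

For type $b\backslash a$ we use the same construction. The first row of $Q_z$ is zero unless $w$ begins with $z$. If $w=zv$ and $\deg w\le a$, then $\deg v\le b\backslash a$. The estimate for $\rho'_{j'}(T'_z\,\cdot\,)$ follows in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:op}}

Take a model as in Lemma~\ref{lem:gen}, with its spaces $\X_a$. Condition (G.1) gives
\[
\inf_{j\text{ of type }a}\|\phi-\rho_j\|\ \le\ \sup_{x\in\Sigma,\ \deg x=a}|\phi(T_x)|
\]
for $\phi\in\Delta$. Both sides are $1$-Lipschitz in $\phi$, so the inequality holds on all of $M_*$. Thus a functional that vanishes on the letters of degree $a$ is a norm limit of tests of type $a$, and so it vanishes on $\X_a$. By Prop.~\ref{prop:fa}(3), we obtain two descriptions of $\X_a$.
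\begin{itemize}
\item[(i)] $\X_a$ is the weak$^*$-closed span of the operators $T_x$, for letters $x$ of degree exactly $a$.
\item[(ii)] $X\in\X_a$ if and only if $\rho_j(X)=0$ for every test $j$ of type $a$.
\end{itemize}
In each of parts (1)--(5), one direction follows from \eqref{eq:lax}, which also gives $\mathbf 1\in\X_1$. We prove the other directions.

\begin{enumerate}
\item If $a\not\le b$, then (G.2) gives an element of $\X_a$ outside $\X_b$.

\item Let $X\in\bigcap_{a\in P}\X_a$. Every test with type in $P$ vanishes on $X$. By (G.3), so does every test of type $\bigwedge P$. Hence $X\in\X_{\bigwedge P}$ by (ii).

\item Let the letter $t$ have degree $a\vee b$. The operators $\delta^{-1}(T_z-T_y)$ in (G.4) lie in $\X_a+\X_b$, and they have norm at most $1$ by (M.1). They approximate $T_t$ block by block, and hence in the weak$^*$ topology. By (i), $\X_{a\vee b}=\wspan{\X_a\cup\X_b}$. The claim for finite joins follows by induction. For $P\in\mathfrak J$, condition (G.5) then places every letter of degree $\bigvee P$ in $\wspan{\bigcup_{a\in P}\X_a}$, and we apply (i) again.

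\item The operators $\delta^{-2}T_yT_z$ in (G.6) lie in $\X_a\X_b$ and have norm at most $1$. So every letter of degree $ab$ lies in $\wspan{\X_a\X_b}$, and (i) applies.

\item If $X\X_b\subseteq\X_a$, then $\rho_{j'}(XT_z)=0$ for all $j'$ and $z$ as in (G.7). Hence every test of type $a/b$ vanishes on $X$, and $X\in\X_{a/b}$ by (ii). The other residual is symmetric.

\item This is part of (G.7), in which the degree $b$ is arbitrary.\qed
\end{enumerate}

\section{Conclusions and Related Work}\label{sec:concl}

We have shown that linear equations on Hilbert space give a universal model for the algebraic theory of groups of agents. Every countable residuated lattice is an algebra of linear agents there, with a closure operator as unit and with distributed information given by intersection. The same method shows that closed subspaces realize every countable lattice, and so do commuting dilations on a Boolean cs.

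\subsection{Related Work}

\paragraph{Distributed Information.} Distributed spaces, group compactness and the connection with dilations are due to Guzm\'an et al.~\cite{G}. They build on distributed knowledge~\cite{HM} and on spatial constraint systems~\cite{KPPV}. Quintero et al.~\cite{QRRV} give algorithms for meets of space functions over finite lattices. Cor.~\ref{cor:meet} and Prop.~\ref{prop:dil} follow the pattern of~\cite[Th.~7]{G} in two infinite lattices that are not completely distributive.

\paragraph{Representation of Residuated Structures.} Andr\'eka and Mikul\'as~\cite{AM} proved the Lambek calculus complete for binary relations. Their result cannot cover both lattice operations, because union and intersection distribute. Our construction borrows their plan of adding witnesses for products and residuals one at a time. In our setting the witnesses are approximate, which allows joins to be treated too.

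Brown and Gurr~\cite{BG} represent quantales by relations, but the joins need not be unions. Galatos and Hor\v{c}\'ik~\cite{GH} represent residuated lattices by join-preserving maps after passing to the image of a conucleus, so the meets and residuals need not be the ambient ones. In those constructions the carrier depends on the algebra. Santocanale~\cite{San} shows that $\Sp(\C)$ is completely distributive when $\C$ is, and notes the resulting obstacle to Cayley-style theorems for involutive residuated lattices.

\paragraph{Spaces of Operators.} Closed subspaces of an operator algebra, and join-preserving maps on a Hilbert lattice, are basic examples of quantales in the work of Mulvey and Pelletier~\cite{MP}. Weaver~\cite{Wea} treats weak$^*$-closed operator bimodules as quantum relations. Erdos~\cite{Erd} studies the correspondence between operator spaces and join-preserving subspace maps. It is classical that, with infinite multiplicity, a weak$^*$-closed space is determined by its subspace map. This is the injectivity in Th.~\ref{thm:lin}; our contribution there is the surjectivity. Our paths are the usual weighted automata for words~\cite{BR}.

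\paragraph{Representation of Lattices.} Whitman~\cite{Whi} embedded every lattice into a partition lattice. J\'onsson~\cite{Jon} showed that commuting partitions satisfy laws stronger than modularity. Kalmbach~\cite{Kal} proved that orthomodular lattices, as a class, satisfy no non-trivial lattice identity. For Hilbert space itself, the failure of modularity appears in~\cite{BvN}, and pentagons of subspaces were studied by Halmos~\cite{Hal}. Ex.~\ref{ex:pent} is a version of that classical example. We know of no earlier proof of Th.~\ref{thm:op} or Th.~\ref{thm:lat}.

\paragraph{Generic Constructions.} The use of Baire category to preserve countably many meets and joins goes back to Rasiowa and Sikorski~\cite{RS}. Haagerup and Winsl{\o}w~\cite{HW} study generic von Neumann algebras in the Effros--Mar\'echal topology. Our pairing of operators with annihilating functionals plays a role similar to that topology.

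\subsection{Future Work}

The proof of Th.~\ref{thm:op} does not control adjoints, which are the converses of linear agents. Adjoints bring in positivity, and we do not know which laws then hold. We also do not know which uncountable residuated lattices are algebras of operator spaces. Finally, linear agents in finite dimension give only modular lattices of operator spaces. It remains open whether arbitrary space functions over finite-dimensional subspace lattices refute every finite inequality that fails in some residuated lattice.

\end{document}
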